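\documentclass[final,3p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Wel}{\mathcal{W}}

\begin{document}

\begin{frontmatter}

\title{Who Crosses the Cutoff? A Short Proof of the Welfare Bound for
Post-Hoc Edits in Two-Sided Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fairness edit to applicant scores can reassign many places in a stable
matching. Singh and Prasad bounded the resulting change in mean welfare in
vertically ordered markets. Their argument identifies the stable matchings,
estimates how far each applicant moves in rank, and converts ranks into
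qualities. We replace these steps with one count. At any quality cutoff,
equally many applicants cross in each direction, and, apart from the
outliers and at most as many others, their scores fit in one short
interval. Integrating over the cutoff proves the theorem. The proof needs no
auxiliary lemma and no rank estimate. It also gives a stronger inequality
under one assumption fewer: the quality range replaces the worst-case gap
constant, and the leading coefficient falls from $4$ to $2$. Two explicit
edits show that no coefficient of the stronger inequality can be lowered on
its own.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Centralized admissions systems turn applicant scores into an assignment of
places. The places are fixed, so an applicant who gains one takes it from
someone else, who may displace a third applicant in turn. The assignment is
therefore a discontinuous function of the scores, and an applicant can lose
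a place even when that applicant's own score is untouched.

Consider an operator who edits the scores to weaken the influence of a
protected attribute. Singh and Prasad~\cite{singh2026} ask how much welfare
such an edit can cost. Their main theorem covers markets in which each side
has a common ranking of the other. It bounds the change in mean welfare by
a multiple of a quantile of the score shifts, plus a remainder for the
applicants whose shifts exceed that quantile. Although the conclusion
concerns the quality of the places received, the argument passes through
ranks. It needs one lemma to express the matching in ranks, a second to
control the ranks, and an assumption to return from ranks to qualities.

\paragraph{Research question}
\emph{Does the welfare bound follow directly from the definition of
stability, with no estimate of how far any applicant moves?}

It does. We fix a quality cutoff and count the applicants who cross it.
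Stability forces every applicant who crosses downward to have been
overtaken by every applicant who crosses upward. When the shifts are small,
this confines both groups to one short interval of scores.

\paragraph{Contributions}
\begin{itemize}\itemsep2pt
\item We prove \cite[Theorem~1]{singh2026} in full by one count and one
integral, without invoking any earlier result.
\item The same proof halves the leading coefficient and dispenses with the
assumption on quality gaps.
\item We show that each coefficient of the resulting inequality is optimal
when the other two are held fixed.
\end{itemize}

Section~\ref{sec:related} reviews the closest arguments.
Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:theory}
contains the theorem and its entire proof. Section~\ref{sec:results} tests
the constants on explicit markets. Sections~\ref{sec:discussion}
and~\ref{sec:conclusion} discuss the result and what it leaves open.

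\section{Related work}
\label{sec:related}

The proof draws on four bodies of work: welfare bounds for post-hoc edits,
displacement of permutations, top-$k$ recovery, and matching theory.
Table~\ref{tab:related} lists what three routes to the welfare bound
require.

\begin{table*}[!t]
\caption{Ingredients of three routes to the welfare bound. The second is the
natural shortening of the first by a classical inequality.}
\label{tab:related}
\centering
\footnotesize
\begin{tabular}{lcccc}
\toprule
Route & Assortativity lemma & Rank estimate & Quality-gap assumption &
Coefficient of $\delta_\varepsilon$\\
\midrule
Local displacement~\cite{singh2026} & Yes & Per applicant & Yes &
$4M\Lambda\bar f$\\
Inversion count with~\cite{diaconis1977} & Yes & In total & Yes &
$4M\Lambda\bar f$\\
\midrule
\textbf{This work} & \textbf{No} & \textbf{None} & \textbf{No} &
$2M\Delta_q\bar f$, with $\Delta_q\le\Lambda$\\
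\bottomrule
\end{tabular}
\end{table*}

\textbf{Welfare bounds for post-hoc edits:}
The model and the theorem are due to Singh and Prasad~\cite{singh2026}, and
we know of no later proof. Our comparison is with the argument outlined in
their main text. Their Lemma~1 shows that the stable matching is unique and
assortative. Their Lemma~2 bounds the rank displacement of an applicant
with a small shift. The other applicants are charged the full quality
range, and a bound on every adjacent quality gap turns ranks into
qualities.

Two of our ingredients come from that paper. The fact that shifts of size
$\delta$ can reverse only scores within $2\delta$ of each other underlies
their Lemma~2. The numbers of applicants crossing each quality gap appear
in their Theorem~2, as inputs to a probabilistic bound for exchangeable
gaps. Our step is to bound these numbers uniformly and deterministically,
which makes both lemmas unnecessary.

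\textbf{Displacement of permutations:}
Diaconis and Graham~\cite{diaconis1977} showed that the total displacement
of a permutation is at most twice its number of inversions. Together with a
count of reversed pairs, this can replace Lemma~2 of~\cite{singh2026}, but
the passage to ranks and back remains. Guay-Paquet and
Petersen~\cite{guay2014} express half the total displacement as the area
under a path whose height counts crossings. Our integral is a weighted form
of that identity, and an instance of the standard layer-cake
representation~\cite{lieb2001}.

\textbf{Top-$k$ recovery:}
The applicants who cross one cutoff form the symmetric difference of two
top-$k$ sets. It is a familiar device that such a difference has two halves
of equal size. Shen and Kolaczyk~\cite[Lemma~9]{shen2026}, for example,
bound it by twice the smaller of two threshold counts in their study of
noisy networks. We use the equality of the halves to remove outliers in
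pairs.

\textbf{Two-sided matching theory:}
Stability was introduced by Gale and Shapley~\cite{gale1962}, and Azevedo
and Leshno~\cite{azevedo2016} developed the description of stable matchings
by score cutoffs. Our cutoffs lie on the quality scale, which the edit does
not change. From this theory we use only the definition of a blocking pair.

\section{Methodology}

\subsection{Problem formulation}
\label{sec:setting}

\subsubsection{Two-sided matching systems}

There are $n$ applicants, forming the set $\A$, and $n$ opportunities,
forming the set $\B$. A matching is a bijection $\mu:\A\to\B$. An applicant
and an opportunity \emph{block} $\mu$ if each prefers the other to their
own partner, and $\mu$ is \emph{stable} if no pair blocks it.

Applicant $a$ has an observed appeal $\theta_a\in\R$ and a true merit
$\theta^\ast_a$. Opportunity $b$ has a quality $q_b\in\R$. We list the
qualities as $q_{(1)}\ge\dots\ge q_{(n)}$ and write
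$\Delta_q=q_{(1)}-q_{(n)}$ for their range. Given a utility function $V$,
mean welfare is
\[
\Wel(\mu)=\frac1n\sum_{a\in\A}V\bigl(\theta^\ast_a,q_{\mu(a)}\bigr).
\]

\subsubsection{Post-hoc fairness intervention}

An edit replaces each appeal $\theta_a$ by $\theta'_a=\theta_a-\zeta_a$ and
leaves merits and qualities as they are. Let $\mu$ be stable before the
edit and let $\mu'$ be stable after it. In~\cite{singh2026} the shifts
$\zeta_a$ come from a linear projector of strength $\gamma\in[0,1]$. Here
they are arbitrary real numbers, so that projector is covered at every
strength.

Given $\varepsilon\in(0,1)$, call $a$ an \emph{outlier} if $|\zeta_a|$
exceeds $\delta_\varepsilon$, the $(1-\varepsilon)$ quantile of the
absolute shifts. This quantile is the least threshold that leaves at most
$\varepsilon n$ outliers. The proof works equally for any larger threshold.

\subsection{Theoretical analysis}
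\label{sec:theory}

\subsubsection{Vertical markets}

The hypotheses are those of~\cite{singh2026}, in the same order. The
constants $\bar f$, $\Lambda$, and $M$ are finite and nonnegative.

\begin{assumption}[Vertical market]
\label{as:vertical}
Applicants prefer higher quality. Opportunities prefer higher $\theta$
before the edit and higher $\theta'$ after it. None of these orders has
ties.
\end{assumption}

\begin{assumption}[Bounded appeal density]
\label{as:density}
A closed interval of length $w>0$ contains at most $\bar f wn+1$ of the
pre-edit appeals.
\end{assumption}

\begin{assumption}[Bounded quality spread]
\label{as:spread}
For $1\le r,s\le n$, we have $|q_{(r)}-q_{(s)}|\le\Lambda|r-s|/n$.
\end{assumption}

\begin{assumption}[Lipschitz utility]
\label{as:lip}
For each merit $\theta^\ast$, the map $q\mapsto V(\theta^\ast,q)$ is
$M$-Lipschitz.
\end{assumption}

\subsubsection{Bounded welfare guarantee}

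Inequality~\eqref{eq:source} below is \cite[Theorem~1]{singh2026}. The
count yields the stronger inequality~\eqref{eq:main} first.

\begin{theorem}[Welfare guarantee]
\label{thm:main}
Let $\varepsilon\in(0,1)$. Under Assumptions~\ref{as:vertical},
\ref{as:density}, and~\ref{as:lip},
\begin{equation}\label{eq:main}
|\Wel(\mu)-\Wel(\mu')|
\le M\Delta_q\Bigl(2\bar f\delta_\varepsilon+2\varepsilon+\frac1n\Bigr).
\end{equation}
In particular, if Assumption~\ref{as:spread} also holds, then
\begin{equation}\label{eq:source}
|\Wel(\mu)-\Wel(\mu')|
\le M\Lambda\Bigl(4\bar f\delta_\varepsilon+2\varepsilon+\frac1n\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Fix a cutoff $y\in\R$. Call $a$ a \emph{faller} if
$q_{\mu'(a)}\le y<q_{\mu(a)}$ and a \emph{riser} if
$q_{\mu(a)}\le y<q_{\mu'(a)}$. Let $N(y)$ be the total number of fallers
and risers. For any faller $a$ and riser $a'$ we have
$\theta_a>\theta_{a'}$, or else $a'$ and $\mu(a)$ block $\mu$. Likewise
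$\theta'_a<\theta'_{a'}$, or else $a$ and $\mu'(a')$ block $\mu'$. Thus
\begin{equation}\label{eq:overtake}
0<\theta_a-\theta_{a'}<\zeta_a-\zeta_{a'}.
\end{equation}

Both matchings fill the same opportunities above $y$, so there are as many
fallers as risers. Pair them off arbitrarily and discard each pair that
contains an outlier. At most $2\varepsilon n$ applicants are discarded. If
any pair remains, then by~\eqref{eq:overtake} the highest remaining
$\theta$ belongs to a faller, the lowest belongs to a riser, and the two
differ by less than $2\delta_\varepsilon$. By Assumption~\ref{as:density},
at most $2\bar f\delta_\varepsilon n+1$ applicants remain. Hence
\begin{equation}\label{eq:count}
N(y)\le 2\bar f\delta_\varepsilon n+2\varepsilon n+1.
\end{equation}

Applicant $a$ is counted in $N(y)$ when $y$ lies between $q_{\mu(a)}$ and
$q_{\mu'(a)}$. Assumption~\ref{as:lip} therefore gives
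\begin{align*}
|\Wel(\mu)-\Wel(\mu')|
&\le\frac Mn\sum_{a\in\A}|q_{\mu(a)}-q_{\mu'(a)}|\\
&=\frac Mn\int_{q_{(n)}}^{q_{(1)}}N(y)\,dy,
\end{align*}
and~\eqref{eq:count} yields~\eqref{eq:main}. Assumption~\ref{as:spread}
with $r=1$ and $s=n$ gives $\Delta_q\le\Lambda$, and~\eqref{eq:source}
follows.
\end{proof}

\begin{remark}[Capacities]
\label{rem:capacity}
Suppose that opportunities have several seats, that there are $n$ seats in
all, and that both matchings fill them. A pair now blocks if the applicant
prefers the opportunity and the opportunity prefers the applicant to one of
its occupants. Inequality~\eqref{eq:overtake} still holds, and both
matchings fill the same seats above $y$. The proof of~\eqref{eq:main}
therefore applies unchanged.
\end{remark}

\section{Evaluation on explicit markets}
\label{sec:results}

This section shows that the brevity of the proof costs nothing in the
constants. Theorem~\ref{thm:main} does not depend on it.

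\subsection{Setup}

Let $\A=\{1,\dots,n\}$ with $n=2h$, and put $\theta_a=-a/n$. Then
Assumption~\ref{as:density} holds with $\bar f=1$. Take distinct qualities,
$h$ of them in $[1-\rho,1]$ and $h$ in $[0,\rho]$, where $0<\rho<1/2$. Give
applicants $1,\dots,h$ merit $1$ and the others merit $-1$. Set
$V(\theta^\ast,q)=\operatorname{sgn}(\theta^\ast)\,q$, so that $M=1$.

Stability gives the $h$ best opportunities to the $h$ applicants of highest
appeal. Suppose that an edit moves all of $1,\dots,h$ below all the others.
As $\rho\to0$, we have $\Wel(\mu)\to1/2$, $\Wel(\mu')\to-1/2$, and
$\Delta_q\to1$. The left side of~\eqref{eq:main} thus tends to $1$.

\subsection{Tightness of the coefficients}

\begin{proposition}[Tightness]
\label{prop:tight}
Inequality~\eqref{eq:main} fails for some market and some edit if any one
of the coefficients $2$, $2$, $1$ of $\bar f\delta_\varepsilon$,
$\varepsilon$, $1/n$ is decreased.
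\end{proposition}

\begin{proof}
First lower the appeals of $1,\dots,h$ by $\delta$ and raise the others by
$\delta$, where $2\delta>1-1/n$. This exchanges the two halves without
creating ties, and $\delta_\varepsilon=\delta$ for every $\varepsilon$. As
$\rho,\varepsilon\to0$ and $2\delta\to1-1/n$, the right side
of~\eqref{eq:main} tends to $(1-1/n)+1/n=1$. Decreasing the first or third
coefficient would make this limit less than $1$.

Next lower the appeals of $1,\dots,h$ by $1$ and leave the others
unchanged. This also exchanges the halves without creating ties, and
$\delta_{1/2}=0$. Take $\varepsilon=1/2$ and replace the second coefficient
by $c<2$. As $\rho\to0$, the right side tends to $c/2+1/n$, which is less
than $1$ for large $n$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Interpretation of the welfare bound}

An estimate of rank displacement records how many quality gaps an applicant
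crosses, but not which ones. Each crossing must then be charged at the
largest gap, and this is the role of Assumption~\ref{as:spread}.
Inequality~\eqref{eq:count} holds at every cutoff, so each gap is charged
at its own length, and the lengths sum to $\Delta_q$. The difference can be
a factor of order $n$. In Section~\ref{sec:results}, for instance,
$\Delta_q\le1$ while $\Lambda\ge n(1-2\rho)$.

The density assumption is applied to a single interval at each cutoff. If
$Q(w)$ denotes the largest fraction of pre-edit appeals in a closed
interval of length $w$, the same proof gives
\[
|\Wel(\mu)-\Wel(\mu')|\le
M\Delta_q\bigl(Q(2\delta_\varepsilon)+2\varepsilon\bigr)
\]
under Assumptions~\ref{as:vertical} and~\ref{as:lip} alone. One nearly tied
pair of appeals can make $\bar f$ arbitrarily large, whereas it contributes
at most $2/n$ to $Q$.

\subsection{Scope and limitations}

The argument of~\cite{singh2026} is already elementary. The simplification
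consists in removing its two lemmas and its conversion from ranks to
qualities. We still need a common ranking on each side, before and after
the edit. We do not reprove the probabilistic bound or the residual bound
of that paper, and we have not repeated its experiments.

Proposition~\ref{prop:tight} concerns~\eqref{eq:main} for arbitrary edits.
It uses utilities that decrease in quality for some applicants, as
Assumption~\ref{as:lip} permits. Smaller constants may hold for particular
projectors, utilities, or quality ladders.

\section{Conclusion and future work}
\label{sec:conclusion}

The welfare guarantee of Singh and Prasad follows from counting the
applicants who cross a quality cutoff. The count uses only stability and
the density of the original appeals, and it yields a stronger bound under
fewer assumptions. A natural next question is whether an approximate form
of~\eqref{eq:overtake} gives a guarantee for the nearly vertical markets
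that the screening rule of~\cite{singh2026} admits on empirical grounds.

\begin{thebibliography}{9}

\bibitem{singh2026}
M.~T. Singh, R.~K. Prasad, When is a cheap fairness edit safe? Screening
post-hoc edits in two-sided matching markets, arXiv:2610.36649 (2026).

\bibitem{diaconis1977}
P.~Diaconis, R.~L. Graham, Spearman's footrule as a measure of disarray,
Journal of the Royal Statistical Society, Series B 39 (1977) 262--268.

\bibitem{guay2014}
M.~Guay-Paquet, T.~K. Petersen, The generating function for total
displacement, Electronic Journal of Combinatorics 21~(3) (2014) P3.37.

\bibitem{lieb2001}
E.~H. Lieb, M.~Loss, Analysis, 2nd edition, American Mathematical Society,
2001.

\bibitem{shen2026}
H.~Shen, E.~D. Kolaczyk, Consistent identification of top-$K$ nodes in
noisy networks, arXiv:2605.24734 (2026).

\bibitem{gale1962}
D.~Gale, L.~S. Shapley, College admissions and the stability of marriage,
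American Mathematical Monthly 69~(1) (1962) 9--15.

\bibitem{azevedo2016}
E.~M. Azevedo, J.~D. Leshno, A supply and demand framework for two-sided
matching markets, Journal of Political Economy 124~(5) (2016) 1235--1268.

\end{thebibliography}

\end{document}
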